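# A Short Proof of the Classification Theorem for Confident Iterative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doskoč proved that a decidable class of finite sets which is closed under subsets has a confident iterative learner exactly when it contains no infinite ascending chain. We give a short proof. If there is no such chain, one greedy rule learns the class: add the current datum to the conjectured set whenever the result belongs to the class. If there is one, then every iterative learner for the class diverges on the increasing listing of its union.

**Keywords:** Inductive inference; Confident iterative learning; Ascending chain; Greedy learner.

## 1 Introduction

In Gold's model of learning from text [4], a machine reads a listing of a language and has to settle on an index for it. An *iterative* learner computes each hypothesis from the previous hypothesis and the current datum alone, see [6]. A *confident* learner settles on some hypothesis even when the listed set lies outside the class to be learnt, see [7]. Doskoč [3] combined the two requirements. The main result there, the Classification Theorem [3, Theorem 18], determines which decidable, subset-closed classes of finite sets have such a learner.

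Each direction of the original proof involves a construction. For necessity, an input is built against the given learner in infinitely many stages, each of which waits for convergence on the next member of a chain [3, Lemma 9]. One can instead appeal to a stabilising sequence, as in [1, Theorem 8], but the usual proof that one exists is again a construction in stages. For sufficiency, the learner of [3] maintains a program which holds a counter and a shifted characteristic function. It runs this program to recover the past data, aborts when they leave the class, and needs a translation to turn its hypotheses into indices.

We replace both constructions. For necessity we use a single input which does not depend on the learner. For sufficiency we skip every datum that does not fit, so that the conjectures themselves form a chain in the class.

The tools are known. Lemma 4 is the standard argument that an iterative learner forgets a datum which causes no mind change, compare [2, Theorem 17]. It is used for particular classes in [3, Examples 10 and 12]. Storing a finite set in a padded index is also standard, see [5], and codes of finite sets appear in hypotheses in [3, Theorem 32 and Lemma 40]. The closest precursor of our rule is the learner of [3, Example 13] for the sets with at most $n$ elements, which keeps the first $n$ distinct data. Our contribution is to show that these tools give the whole theorem in a few lines.

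**Section 2** contains the proof. **Section 3** records a by-product for classes which are not decidable. We first fix our conventions, following [8] for computability theory.

**Notation 1.** We write $W_e$ for the $e$-th computably enumerable set and $D_x$ for the finite set with canonical index $x$. An *input* is any infinite sequence $d_0,d_1,\ldots$ of natural numbers. It is an input *for* $L$ if $\{d_0,d_1,\ldots\}=L$. As in [3], languages are non-empty and there is no pause symbol. Accordingly, a class is *closed under subsets* if it contains all non-empty subsets of its members. An *infinite ascending chain* is a sequence $A_0\subsetneq A_1\subsetneq\cdots$.

**Definition 2 (CI).** An *iterative learner* is a partial computable function $M$ together with an initial hypothesis $p_0$. Its hypotheses on an input $d_0,d_1,\ldots$ are given by
$$p_{n+1}=M(p_n,d_n).$$
It *converges* to $p$ if all $p_n$ are defined and almost all equal $p$. It *learns* $L$ if, on every input for $L$, it converges to some $p$ with $W_p=L$. It is *confident* if it converges on every input. We write $\mathcal C\in\mathrm{CI}$ if some confident iterative learner learns every member of $\mathcal C$.

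**Remark 3.** By the $S^m_n$ Theorem there is a computable $g$ with $W_{g(x)}=D_x$. By the Padding Lemma, from any index one can compute arbitrarily large indices of the same set, so we may take $g$ strictly increasing. For $F=D_x$ put $[F]=g(x)$. Then $W_{[F]}=F$. Moreover, by inspecting $g(0),\ldots,g(p)$ we can decide whether $p$ has the form $[F]$ and, if so, find $F$.

## 2 Classification Theorem

We begin with an observation on when an iterative learner has to change its mind.

**Lemma 4.** *Let $d_0<\cdots<d_n$ with $n\ge1$. If an iterative learner learns both $\{d_0,\ldots,d_{n-1}\}$ and $\{d_0,\ldots,d_n\}$, then its hypotheses on $d_0,\ldots,d_n$ satisfy $p_{n+1}\neq p_n$.*

*Proof.* Suppose that $p_{n+1}=p_n$. Then the learner holds the same hypothesis after $d_0,\ldots,d_{n-1}$ as after $d_0,\ldots,d_n$. Continue both sequences by $d_0,d_0,\ldots$. Being iterative, the learner makes the same hypotheses along the two continuations. So it has the same limit on inputs for two different sets which it learns, a contradiction. □

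**Theorem 5 (Classification Theorem, Doskoč [3]).** *Suppose that*

1. *every member of $\mathcal C$ is finite,*
2. *$\mathcal C$ is closed under subsets,*
3. *$\{x: D_x\in\mathcal C\}$ is decidable.*

*Then $\mathcal C\in\mathrm{CI}$ if and only if $\mathcal C$ contains no infinite ascending chain.*

*Proof.*

$\Rightarrow$: Suppose that $\mathcal C$ contains an infinite ascending chain, and list its union as $d_0<d_1<\cdots$. Each set $\{d_0,\ldots,d_n\}$ is contained in a member of the chain, and hence belongs to $\mathcal C$. By Lemma 4, on this input any iterative learner for $\mathcal C$ has $p_{n+1}\ne p_n$ for all $n\geq1$. So it is not confident.

$\Leftarrow$: Let $p_0=[\emptyset]$ and
$$
M([F],d)=\begin{cases}[F\cup\{d\}], & \text{if } F\cup\{d\}\in\mathcal C,\\ [F], & \text{otherwise.}\end{cases}
$$
For $p$ not of the form $[F]$, put $M(p,d)=p$. By Remark 3 and condition 3, $M$ is total and computable.

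On any input $d_0,d_1,\ldots$, the hypotheses are $p_n=[F_n]$, where $F_0\subseteq F_1\subseteq\cdots$ and every non-empty $F_n$ belongs to $\mathcal C$. Since $\mathcal C$ has no infinite ascending chain, the $F_n$ are eventually equal to one set $F$. Thus $M$ converges to $[F]$, and so $M$ is confident.

If the input is for some $L\in\mathcal C$, then each $F_n\cup\{d_n\}$ is a non-empty subset of $L$, and hence belongs to $\mathcal C$. So no datum is skipped, and $W_{[F]}=F=L$. □

**Remark 6.** In [3, Remark 1], hypotheses may be read through a computable translation. Our proof covers the theorem with or without this convention. Lemma 4 uses only that one hypothesis cannot name two sets, and the greedy learner outputs $W$-indices directly.

## 3 Learning without a Decision Procedure

The proof of Theorem 5 is complete. Since Lemma 4 concerns only finitely many steps of the learner, it also shows what happens when condition 3 is dropped.

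**Corollary 7.** *Let $\mathcal C$ be a class of finite sets which is closed under subsets. Then $\mathcal C\in\mathrm{CI}$ if and only if $\mathcal C$ is contained in a class $\mathcal C'$ which satisfies conditions 1–3 and has no infinite ascending chain.*

*Proof.*

$\Rightarrow$: Fix a confident iterative learner for $\mathcal C$. Call a set $\{d_0<\cdots<d_n\}$ *noticed* if $n=0$ or if the hypotheses on $d_0,\ldots,d_n$ satisfy $p_{n+1}\ne p_n$. This property is decidable, because confidence ensures that these hypotheses are defined. Let $\mathcal C'$ consist of the non-empty finite sets all of whose non-empty subsets are noticed. Then $\mathcal C'$ satisfies conditions 1–3, and $\mathcal C\subseteq\mathcal C'$ by Lemma 4. If $\mathcal C'$ had an infinite ascending chain, every non-empty finite subset of its union would be noticed. The learner would then diverge on the increasing listing of this union, contrary to confidence.

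$\Leftarrow$: By Theorem 5, $\mathcal C'$ has a confident iterative learner, and this learner also learns every member of $\mathcal C$. □

## References

1. Belanger, D., Gao, Z., Jain, S., Li, W., Stephan, F.: *Learnability and positive equivalence relations.* arXiv:2012.01466 (**2020**).
2. Berger, J., Böther, M., Doskoč, V., Gadea Harder, J., Klodt, N., Kötzing, T., Lötzsch, W., Peters, J., Schiller, L., Seifert, L., Wells, A., Wietheger, S.: *Maps for learning indexable classes.* arXiv:2010.09460 (**2020**).
3. Doskoč, V.: *Confident Iterative Learning in Computational Learning Theory.* Manuscript, dmg.tuwien.ac.at/fokina/papers/cilearning.pdf. Based on the diploma thesis of the same title, Technische Universität Wien, **2017**.
4. Gold, E. M.: *Language identification in the limit.* Information and Control 10 (**1967**), 447–474.
5. Jain, S., Osherson, D., Royer, J. S., Sharma, A.: *Systems That Learn.* Second edition. MIT Press, **1999**.
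6. Lange, S., Zeugmann, T.: *Incremental learning from positive data.* Journal of Computer and System Sciences 53 (**1996**), 88–103.
7. Osherson, D., Stob, M., Weinstein, S.: *Systems That Learn.* MIT Press, **1986**.
8. Rogers, Jr., H.: *Theory of Recursive Functions and Effective Computability.* McGraw-Hill, **1967**.
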